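# PARAMETER ESTIMATION FOR LOG-LINEAR PARSING MODELS: THE POSTERIOR MODE CAN MEMORIZE, THE POSTERIOR MEAN CANNOT

Claude

*Autonomous unpublished manuscript*

**Abstract** Log-linear parsing models are usually trained by maximizing conditional likelihood under a gaussian prior. The method resembles the support vector machine, whose error on separable data can be bounded in terms of the number of parameters, however many parses a sentence has. We ask whether likelihood training has a guarantee of this kind. We first show that it does not, even when the model is correct. For one grammar with twelve rules, and any large sample size, there is a distribution on which maximum-likelihood estimation parses almost all training sentences correctly and almost all test sentences incorrectly. No choice of the prior variance helps. With $n$ parameters, $m$ examples and $N\ge m/n$ competing parses, the worst-case error on nearly noiseless problems has order $\min\{1,(n\log N)/m\}$. We then show that the dependence on $N$ disappears if the mode of the posterior is replaced by its mean. Under any distribution, the expected probability which the mean gives to the correct parse falls by only $O(n/m)$ from training data to test data, with no dependence on feature norms or the prior variance.

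## 1. Introduction

A sentence can have exponentially many parses, so it matters whether the amount of data needed to train a parser grows with the number of candidates $N$. Collins (2004) proved margin bounds for linear parsing models which contain a factor $\log N$, and noted that the perceptron has a bound without it. Daniely and Shalev-Shwartz (2014) showed that the difference is real. With $n$ parameters, some rules for choosing a zero-error hypothesis need on the order of $n\log N$ examples, while a maximum-margin rule needs only on the order of $n$. Their bad rule, however, is designed to be bad.

These results leave open the position of the standard method for Markov Random Fields, which maximizes conditional likelihood under a gaussian prior (Johnson et al., 1999; Lafferty et al., 2001). Collins (2004, section 9.2) observes that its objective looks like that of the support vector machine (SVM), but that its justification is parametric. Does it nevertheless have a guarantee which is independent of $N$? There are reasons to expect one. The objective is strictly convex, so there is no choice to be made badly. Moreover, on separable data the solution approaches the maximum-margin direction as the prior becomes flat (Rosset et al., 2003).

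This paper answers the question in two parts. The usual estimate, the mode of the posterior, pays the whole factor $\log N$. It does so even if the data are generated by the model and the prior variance is tuned on the test distribution. In contrast, the mean of the same posterior has a distribution-free bound of order $n/m$.

Section 2 gives definitions. Section 3 describes a grammar on which the mode fails. Section 4 gives the underlying construction and determines the dependence on $N$. Section 5 gives bounds for the mean; these rest on an inequality for convex sets which is proved in the appendix. Section 6 discusses earlier work.

## 2. Log-Linear Models

We use the framework of Collins (2004), which has the following components:

- Each sentence $x$ has a finite set of candidates $\mathbf{GEN}(x)$. Where a bound on its size is needed, we assume $|\mathbf{GEN}(x)|\le N+1$.
- Each candidate $y$ has a feature vector $\Phi(x,y)\in\mathbb R^n$. In a weighted context-free grammar the features count the rules in $y$.
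- A parameter vector $\Theta\in\mathbb R^n$ gives $y$ the score $\Phi(x,y)\cdot\Theta$. The parser $h_\Theta$ returns the candidate of highest score, with ties broken by a fixed ordering.
- The training set $S$ consists of $m$ independent pairs $(x_i,y_i)$ from a distribution $D$, with $y_i\in\mathbf{GEN}(x_i)$.

The parameters also define probabilities
$$P(y\mid x,\Theta)=\frac{e^{\Phi(x,y)\cdot\Theta}}{\sum_{z\in\mathbf{GEN}(x)}e^{\Phi(x,z)\cdot\Theta}}.$$
We write $p_i(\Theta)=P(y_i\mid x_i,\Theta)$, $f_i=-\log p_i$ and $F=\sum_i f_i$. Each $f_i$ is non-negative, smooth, convex and Lipschitz. The model is *correct, with parameters $\Theta^*$*, if $D(y\mid x)=P(y\mid x,\Theta^*)$.

The maximum a-posteriori (MAP) estimate under a gaussian prior minimizes
$$F(\Theta)+C\|\Theta\|^2. \tag{1}$$
The case $C=0$ is maximum-likelihood estimation. We define $\mathrm{Path}(S)$ to be the set of all $\Theta$ which minimize (1) for some $C\ge0$. A lower bound for all members of $\mathrm{Path}(S)$ applies to every way of tuning $C$.

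We use three measures of expected loss under $D$:
$$Er(h_\Theta)=\Pr[h_\Theta(x)\ne y],\qquad Pe(\Theta)=E[1-P(y\mid x,\Theta)],\qquad LL(\Theta)=E[-\log P(y\mid x,\Theta)].$$
A hat denotes the corresponding average over the training set. A misparsed example has $P(y\mid x,\Theta)\le 1/2$, so
$$Er(h_\Theta)\le 2Pe(\Theta)\le 2LL(\Theta),\qquad \hat{Er}(h_\Theta)\le \frac{F(\Theta)}{m\log 2}. \tag{2}$$

## 3. A Grammar on which Likelihood Training Fails

Let $G$ be the grammar with start symbol $\mathtt S$, terminals $\#,a_1,\dots,a_4$, and the following twelve rules, where $\lambda$ is the empty string:
$$\mathtt S\to \mathtt O\,\#\,\mathtt I\,\#\,\mathtt O,\qquad \mathtt I\to\lambda\mid a_1\mathtt I\mid\dots\mid a_4\mathtt I,\qquad \mathtt O\to\lambda\mid\#\,\mathtt O\mid a_1\mathtt O\mid\dots\mid a_4\mathtt O .$$

**Theorem 1** *For every $\epsilon\in(0,1)$ and every sufficiently large $m$, there is a distribution $D$ over the trees of $G$ with the following properties. The rule-count model is correct, with $\|\Theta^*\|\le1$ and $LL(\Theta^*)\le\epsilon$. With probability at least $1-\epsilon$ over training sets of size $m$:*

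1. *maximum-likelihood estimates exist, and have training error at most $\epsilon$;*
2. *every $\Theta\in\mathrm{Path}(S)$ has $Er(h_\Theta)\ge1-\epsilon$.*

**Proof:** See section 4.2.

In the example of Collins (2004, section 3), a PCFG fails because its independence assumptions are wrong. Here the assumptions are right, and the training data are fitted well. The failure is overfitting by twelve parameters, on a training set which may be as large as we please.

The useful property of $G$ is that it simulates any model with four integer features. Say a sentence has candidates with feature vectors $v^0,\dots,v^K\in\mathbb Z^4$. Adding a common vector to all of them changes neither probabilities nor parses, so we can take them to be non-negative. We represent the sentence by the string $\#w^0\#w^1\#\cdots\#w^K\#$, where the block $w^k$ contains $v^k_j$ copies of $a_j$. The common vectors can be chosen so that different sentences give different strings.

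This string has one parse for each block, namely the parse in which $\mathtt I$ spans that block. The score of parse $k$ is a constant plus $v^k\cdot\theta$, where
$$\theta_j=\Theta_{\mathtt I\to a_j\mathtt I}-\Theta_{\mathtt O\to a_j\mathtt O}.$$
For given $\theta$, the smallest possible value of $\|\Theta\|^2$ is $\|\theta\|^2/2$. Hence a minimizer of (1) for the grammar gives a minimizer for the four-feature model, with $C/2$ in place of $C$.

## 4. Convergence Rates for the Posterior Mode

### 4.1 A Construction with Four Features

The SVM ignores a constraint which is satisfied with room to spare. Under likelihood training every incorrect parse exerts some pull on the parameters, however improbable it is. We arrange for these small pulls to write a description of the training set into two of the parameters. Other parses read the description, and beat the correct parse on the sentences which it omits.

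**Theorem 2** *Let $m\ge1$ and $M\ge2$ be integers, and let $\delta>0$. There is a model with four integer features and sentences $s_0,\dots,s_M$, each with at most $4^M+1$ candidates, and a vector $\Theta^*$ with $\|\Theta^*\|\le\delta$, such that:*

1. *The candidates for $s_0$ are the four pairs of bits. Under $\Theta^*$ the bits are independent, and each is 1 with probability $e/(1+e)$.*
2. *For $j\ge1$, the distribution $P(\cdot\mid s_j,\Theta^*)$ has entropy at most $\delta$. We call its most probable candidate the intended parse.*
3. *Call a training set of at most $m$ examples regular if (a) in each of the two positions, the labels of $s_0$ include at least one zero, and more ones than zeros; and (b) the other examples number between 1 and $M$, and all carry intended parses. If $S$ is regular, then a maximum-likelihood estimate exists, and every $\Theta\in\mathrm{Path}(S)$ returns an unintended parse for every $s_j$ which is absent from $S$.*

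Note that by property 2 an intended parse has probability at least $e^{-\delta}\ge1-\delta$.

**Proof:** We first assign codes to training sets. Let $\sigma_j=M!\,(M!+1)^j$ for $j=1,\dots,M$. If $s_j$ occurs $r_j$ times, and $r=\sum_{j\ge1}r_j$ lies between 1 and $M$, the *code* of the training set is $\sum_j r_j\sigma_j/r$. This is an integer, at least 3. Its $j$-th digit in base $M!+1$ is $M!\,r_j/r$, which is non-zero exactly when $s_j$ occurs.

Let $\mathcal K$ consist of all possible codes, the number 2, and one integer larger than every code. For $k\in\mathcal K$, define $c_{jk}=k^2$ if $k$ is a code whose $j$-th digit is non-zero, and $c_{jk}=k^2-1$ otherwise.

The model depends on integers $L\ge b\ge2$, which are chosen below. We use the coordinates
$$t=\Theta_1,\qquad u=\Theta_2/L,\qquad w=L\,(\Theta_3,\Theta_4),$$
so that $\|\Theta\|^2=t^2+L^2u^2+\|w\|^2/L^2$. The candidates $00,10,01,11$ for $s_0$ have scores $0,t,u,t+u$. For $j\ge1$, the intended parse of $s_j$ has score 0, and there is a competitor with score $-\gamma$ for each of the following linear forms $\gamma$:
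$$
\begin{aligned}
\gamma^{\rm gate}&=bu-t/(8M),\\
\gamma^{\rm write}_j&=bt+(\sigma_j,1)\cdot w/L,\\
\gamma^{\rm read}_{jk}&=L\,\bigl(c_{jk}\,t-(k,1)\cdot w\bigr)\qquad(k\in\mathcal K).
\end{aligned}
$$
There are at most $\binom{2M}{M}+3\le4^M$ competitors.

Let $\Theta^*$ be the point $t=u=1$, $w=0$. This gives property 1. At $\Theta^*$ every form above is at least $b-1$, so we can fix $b$, depending only on $M$ and $\delta$, such that property 2 holds. We now show that property 3 holds when $L$ is large enough in terms of $m$, $M$ and $b$.

Let $S$ be regular, with code $k_0$. Each bit of $s_0$ has been seen with both values, so
$$F\ge|t|+|u|. \tag{3}$$
The code $k_0$ lies strictly between two members of $\mathcal K$. Hence for every $w\ne0$, either $(k,1)\cdot w>0$ for some $k\in\mathcal K$, or $(k_0,1)\cdot w<0$. In the second case $(\sigma_j,1)\cdot w<0$ for some $s_j$ in $S$. It follows that $F\to\infty$ as $\|w\|\to\infty$ with $t,u$ bounded. Together with (3), this shows that $F$ attains its minimum.

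Now let $(t,u,w)$ minimize (1) for some $C\ge0$. There are two cases.

*Case 1: $t\le1/m$.* Say the first bit of $s_0$ is seen $m_1$ times as a one and $m_0$ times as a zero. These examples contribute
$$(m_0+m_1)\frac{e^t}{1+e^t}-m_1\le\frac{m_0-m_1}{2}+\frac14\le-\frac14$$
to $\partial F/\partial t$. Each of the other $r\le M$ examples contributes at most $1/(8M)$, because the coefficient of $t$ in each form is at least $-1/(8M)$. Setting the derivative of (1) to zero gives $2Ct\ge1/8$. In particular $C>0$ and $t>0$.

Each example contributes at least $-b$ to $\partial F/\partial u$, so $2CL^2u\le bm$. Therefore $u\le 8bmt/L^2$. If $L^2>64b^2mM$, this gives $\gamma^{\rm gate}<0$, and none of $s_1,\dots,s_M$ receives its intended parse.

*Case 2: $t>1/m$.* The minimum of (1) is at most $F(0)\le m\log(4^M+1)$. By (3), and because $Ct^2\le F(0)$, the numbers $t$, $|u|$ and $C$ are bounded independently of $L$. In the rest of this case, implied constants depend only on $m$, $M$ and $b$.

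Hold $t$ and $u$ fixed, and define
$$\psi(z)=\log\bigl(1+e^{-\gamma^{\rm gate}}+e^{-bt-z}\bigr),\qquad\rho=-\psi'(0).$$
Then $0\le\psi''\le1/4$, and $\rho$ is bounded below by a positive constant. Let $Q(w)$ be $C\|w\|^2/L^2$ plus the losses $f_i$ of the $r$ examples other than $s_0$. Our vector $w$ minimizes $Q$. Dropping the penalty and the "read" competitors, and using convexity of $\psi$, we have
$$Q(w)\ge\sum_j r_j\,\psi\bigl((\sigma_j,1)\cdot w/L\bigr)\ge r\psi(0)-\frac{r\rho}{L}\,(k_0,1)\cdot w. \tag{4}$$

We compare $w$ with $w^\circ=t\,(2k_0,\,-k_0^2-1/4)$, which satisfies
$$(k,1)\cdot w^\circ=t\,\bigl(k^2-(k-k_0)^2-1/4\bigr).$$
At $w^\circ$, every $s_j$ in $S$ has $\gamma^{\rm read}_{jk}\ge Lt/4$ for all $k$. For $k\ne k_0$ this holds because $(k-k_0)^2\ge1$, and for $k=k_0$ it holds because $c_{jk_0}=k_0^2$. So the "read" competitors add at most $M4^Me^{-L/(4m)}$ to $Q(w^\circ)$. The penalty is $O(L^{-2})$, and Taylor expansion of $\psi$ gives
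$$Q(w^\circ)\le r\psi(0)-\frac{r\rho}{L}\,t\,(k_0^2-1/4)+O(L^{-2}). \tag{5}$$

Since $Q(w)\le Q(w^\circ)$ and $t>1/m$, equations (4) and (5) imply that for large $L$
$$(k_0,1)\cdot w\ge t\,(k_0^2-1/4)-O(1/L)>t\,(k_0^2-1).$$
If $s_j$ is absent from $S$, then $c_{jk_0}=k_0^2-1$. Hence $\gamma^{\rm read}_{jk_0}<0$, and the intended parse loses.

Finally, the features are rational. Multiply them by a large common multiple of their denominators, and divide $\Theta^*$ by the same number. The features become integers, and $\|\Theta^*\|\le\delta$. The effect on (1) is only to rescale $\Theta$ and $C$, so the three properties are preserved. ∎

### 4.2 Proof of Theorem 1

Apply theorem 2 with $M=\lceil10m/\epsilon\rceil$ and $\delta=\epsilon/(10m)$, and simulate the model in $G$ as in section 3. Give $s_0$ probability $\epsilon/10$, divide the remaining probability equally among $s_1,\dots,s_M$, and draw parses from $P(\cdot\mid x,\Theta^*)$. Then $LL(\Theta^*)\le(\epsilon/10)\log4+\delta\le\epsilon$.

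The probabilities of $s_0$ and its labels do not depend on $m$. So for large $m$, with probability at least $1-\epsilon/2$, the sentence $s_0$ occurs at most $\epsilon m/5$ times and condition (a) holds. With probability at least $1-m\delta=1-\epsilon/10$, all other examples carry intended parses.

When both events occur, $S$ is regular, and every $\Theta\in\mathrm{Path}(S)$ has
$$Er(h_\Theta)\ge(1-\epsilon/10)(1-m/M)(1-\delta)\ge1-\epsilon.$$
Moreover,
$$\min F\le F(\Theta^*)\le\frac{\epsilon m}{5}\cdot2\log(1+e)+m\delta\le\epsilon m\log2.$$
By (2), a maximum-likelihood estimate has training error at most $\epsilon$. ∎

### 4.3 Dependence on the Number of Candidates

We say that a model and distribution form an *easy problem* for sample size $m$ if the model is correct, $\|\Theta^*\|\le1$, and $LL(\Theta^*)\le n/m$. By (2), the best parser then has error at most $2n/m$.

**Theorem 3** *There are absolute constants $c,c'>0$ such that the following hold for all $m\ge n\ge4$ and $N\ge16$, for models with $n$ features and at most $N+1$ candidates per sentence.*

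1. *There is an easy problem for which*
$$E\Bigl[\inf_{\Theta\in\mathrm{Path}(S)}Er(h_\Theta)\Bigr]\ge c\,\min\Bigl\{1,\frac{n\log N}{m}\Bigr\}.$$
2. *On every easy problem, the MAP estimate with $C=1$ has $E[Er(h_\Theta)]\le c'\,(n/m)\log(mN/n)$.*

Thus the order of the worst-case error is determined whenever $N\ge m/n$. Part 2 uses only that the estimate makes $O(n)$ training errors on average. In this sense, likelihood training is as bad as any method which fits the data.

**Proof:** For part 1, let $J=\lfloor n/4\rfloor$, $M=\min\{\lfloor\log_4N\rfloor,\lfloor m/J\rfloor\}\ge2$ and $\delta=1/(2m)$. Take $J$ copies of the model in theorem 2, with disjoint sentences and disjoint features. Any remaining features are zero.

In each copy, give $s_0$ probability $1/m$ and each other sentence probability $1/(2m)$. This uses probability at most $3/4$, and the rest goes to a sentence with one candidate. Draw parses using the concatenation $\Theta^*$ of the $J$ parameter vectors. The problem is easy, because $\|\Theta^*\|\le\delta\sqrt J\le1$ and $LL(\Theta^*)\le(J/m)\log4+\delta\le n/m$.

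Fix a copy and an index $j\ge1$. Each of the following events, given the preceding ones, has probability bounded below by an absolute constant.

- The sentence $s_0$ occurs exactly three times. This has probability $\binom m3m^{-3}(1-1/m)^{m-3}\ge1/(16e)$.
- The sentence $s_j$ does not occur. This has probability at least $1-(m-3)/(2m-2)\ge1/2$.
- The number $r$ of other examples from this copy lies between 1 and $M$. Here $r$ is binomial, with mean $(m-3)(M-1)/(2m-3)$, which lies between $1/5$ and $(M-1)/2$. So $r\ge1$ with probability at least $1-e^{-1/5}$. Given $r\ge1$, its mean is at most $(M+1)/2$, so $r\le M$ with probability at least $1/2$.
- In each position the labels of $s_0$ are two ones and a zero, and the $r$ other examples carry intended parses. This has probability at least $\frac12\bigl(3e^2/(1+e)^3\bigr)^2$.

When all four events occur, the examples from this copy form a regular training set. The objective (1) is a sum over the copies, so every member of $\mathrm{Path}(S)$ returns an unintended parse for $s_j$. This costs at least $(1-\delta)/(2m)$ in error. Summing over the $JM$ sentences proves part 1.

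Part 2 is a standard uniform convergence argument. On $2m$ examples, the errors of $h_\Theta$ are determined by the signs of at most $2mN$ linear functions of $\Theta$. There are at most $(4emN/n)^n$ such sign patterns. Vapnik's relative deviation bound (Anthony and Shawe-Taylor, 1993) then states that with probability at least $1-\eta$, for all $\Theta$,
$$Er(h_\Theta)\le2\hat{Er}(h_\Theta)+\frac4m\Bigl(n\log\frac{4emN}{n}+\log\frac4\eta\Bigr).$$
The MAP estimate has $F(\Theta)\le F(\Theta^*)+1$, and $E[F(\Theta^*)]\le n$. Applying (2) and integrating over $\eta$ gives the result. ∎

## 5. Convergence Bounds for the Posterior Mean

We now keep the model and the prior, and change only the point which is taken from the posterior. Let the prior be proportional to $e^{-U}$, where $U:\mathbb R^n\to\mathbb R$ is convex and $e^{-U}$ is integrable. This includes $U=C\|\Theta\|^2$ and $U=C\|\Theta\|_1$ for every $C>0$. The posterior $\pi_S$ is proportional to $e^{-F-U}$, and we write $\bar\Theta_S$ for its mean.

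The main result of this section holds for every training set, with no probabilistic assumptions. We write $S\setminus i$ for the training set without its $i$-th example, and $z_+=\max(z,0)$.

**Theorem 4** *Let $\kappa=5000$. For every model with $n$ features, every such prior, and every training set $S$,*
$$\sum_i\bigl(p_i(\bar\Theta_S)-p_i(\bar\Theta_{S\setminus i})\bigr)_+\le\kappa n.$$

Each term is the probability which a parse gains by being in the training set. So the mean can memorize only $O(n)$ examples in total. We have not tried to make $\kappa$ small.

**Proof:** Write $\pi=\pi_S$ and $\bar\Theta=\bar\Theta_S$, and define
$$B_i=E_\pi\bigl[(\Theta-\bar\Theta)\cdot\nabla f_i(\Theta)\bigr].$$
A convex function $g$ satisfies $(\Theta-\bar\Theta)\cdot\nabla g(\Theta)\ge g(\Theta)-g(\bar\Theta)$ almost everywhere, and the right side has non-negative expectation by Jensen's inequality. Hence $B_i\ge0$ and $E_\pi[(\Theta-\bar\Theta)\cdot\nabla U]\ge0$.

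The density $\pi$ is locally Lipschitz and decays exponentially, so integration by parts gives $E_\pi[(\Theta-\bar\Theta)\cdot\nabla(F+U)]=n$. Therefore $\sum_iB_i\le n$. Theorem A2 in the appendix, applied with $\mu=\pi_{S\setminus i}$, shows that the $i$-th term of the sum is at most $\kappa B_i$. ∎

To state a margin bound, let $\hat L(\Theta,\gamma)$ be the proportion of training examples with $p_i(\Theta)<1/2+\gamma$.

**Theorem 5** *Let $D$ be any distribution, and let $S$ and $S'$ be samples of sizes $m$ and $m+1$. Then for all $\gamma>0$, with training averages taken over $S'$,*
$$E[Pe(\bar\Theta_S)]\le E[\hat{Pe}(\bar\Theta_{S'})]+\frac{\kappa n}{m+1}, \tag{6}$$
$$E[Er(h_{\bar\Theta_S})]\le E[\hat L(\bar\Theta_{S'},\gamma)]+\frac{\kappa n}{\gamma(m+1)}. \tag{7}$$
*For the gaussian prior $U=C\|\Theta\|^2$,*
$$E[Pe(\bar\Theta_S)]\le\inf_\Theta\Bigl(LL(\Theta)+\frac{C\|\Theta\|^2}{m+1}\Bigr)+\frac{(\kappa+1)n}{m+1}. \tag{8}$$

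**Proof:** By symmetry, the left sides of (6) and (7) are the expected leave-one-out losses on $S'$ (see Vapnik, 1998). So (6) follows directly from theorem 4.

If example $i$ is misparsed when it is left out, then $p_i(\bar\Theta_{S'\setminus i})\le1/2$. In that case either the example is counted by $\hat L$, or its term in theorem 4 is at least $\gamma$. This gives (7).

Fradelizi (1997) proved that the maximum of a log-concave density on $\mathbb R^n$ is at most $e^n$ times its value at the mean. Hence $F(\bar\Theta_{S'})\le F(\Theta)+C\|\Theta\|^2+n$ for every $\Theta$. Since $1-p_i\le f_i$, taking expectations and applying (6) gives (8). ∎

With $C=1$, equations (2) and (8) show that the mean has expected error $O(n/m)$ on every easy problem, where the mode can have error of order $(n\log N)/m$. On the distribution of theorem 1 the mean has expected error at most $2\epsilon+O(1/m)$, while the mode of the same posterior almost always has error at least $1-\epsilon$.

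## 6. Discussion

Section 6.1 relates the lower bounds to earlier work, and section 6.2 does the same for the upper bounds.

### 6.1 Relationship to Empirical Risk Minimization

The closest result to theorem 3 is that of Daniely and Shalev-Shwartz (2014), who show that some empirical risk minimizer for a linear model needs on the order of $n\log N$ examples. We owe to their work the idea of indexing candidates by subsets of the sentences, placed in convex position. In their lower bound an adversary picks the hypothesis which encodes the sample. In theorem 2 the likelihood picks it, under a correct model, and the failure persists for every $C$.

Empirical risk minimization can also fail in stochastic convex optimization (Feldman, 2016). Burla and Livni (2026) use a related device, in which the empirical objective stores the sample in its minimizer. Those constructions use purpose-built Lipschitz losses, and a dimension which grows with $m$.

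Our construction has fixed dimension, but it uses very large feature values, and hence very long sentences in $G$. It concerns exact minimizers, and the distribution depends on $m$. It rules out a distribution-free guarantee, and makes no prediction about natural treebanks. It is consistent with the limit studied by Rosset et al. (2003), because the sentence $s_0$ makes the training set inseparable.

### 6.2 Relationship to Other Bounds and to Bayesian Methods

Stability bounds for regularized estimates (Bousquet and Elisseeff, 2002) depend on feature norms and on $C$. The bounds of Cortes et al. (2016) depend on norms and on how the features decompose into parts. For binary logistic regression, Mourtada and Gaïffas (2022) and Qian and Xu (2026) obtain fast rates by leave-one-out arguments for specially designed predictors. Their bounds apply to log-loss, which ours do not, but they involve feature norms. Theorem 4 involves only $n$.

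Using the posterior mean is the idea behind Bayes point machines (Herbrich et al., 2001), and Qi et al. (2005) proposed Bayesian training of conditional random fields. The number $B_i$ equals the expected Kullback–Leibler divergence between the predictions of two independent posterior draws on $x_i$. It is therefore the Bayesian leverage of Plummer (2008, 2025). Asymptotic relations between such quantities and cross-validation are known (see also Watanabe, 2010). Theorem A2 gives a finite-sample inequality with an absolute constant.

The difficulty in proving it is that, with many candidates, the parameters which parse a sentence well can form an essentially arbitrary convex set. Borell's (1974) lemma controls the mass outside a dilate of a convex set, but only if the set is symmetric. Bizeul and Klartag (2025) compare non-symmetric gauges under log-concave and gaussian measures, with logarithmic losses in the dimension. Theorem A1 is a dimension-free substitute for Borell's lemma. Its proof uses the weighted partitions of Aurenhammer et al. (1998), and is a discrete form of interpolation along generalized geodesics (Ambrosio et al., 2005).

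## 7. Conclusions

We asked whether likelihood training of a linear parser has a guarantee which is independent of the number of candidates. For the posterior mode the answer is no: the factor $\log N$ is necessary, and for a single fixed grammar no sample size is sufficient for all distributions. For the posterior mean the answer is yes, at rate $n/m$.

Several questions remain open:

- The bounds in theorem 5 hold in expectation. It would be useful to have versions which hold with high probability.
- The best constant in theorem 4 is not known, and we expect it to be far smaller than 5000.
- The two bounds in theorem 3 do not match when $\log N$ is much smaller than $\log(m/n)$.

## Appendix: The Effect of Deleting One Example

We identify densities with the measures which they define. We use two standard facts.

- **(F1)** (Prékopa, 1973.) Marginals of log-concave functions are log-concave. If $\nu$ is log-concave and $A,A'$ are convex, then $\nu\bigl((A+A')/2\bigr)^2\ge\nu(A)\,\nu(A')$.
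- **(F2)** (Lovász and Vempala, 2007, section 5.) If a real random variable has a log-concave density, mean 0 and standard deviation $\sigma$, then it is non-negative with probability at least $1/e$, and its density is at most $1/\sigma$.

**Theorem A1** *Let $\pi$ be a probability density on $\mathbb R^n$ with mean 0. Let $\nu$ be an integrable log-concave function with $\int(\pi-\nu)_+\le1/10$. Let $\varphi:\mathbb R^n\to[0,\infty)$ be convex and positively homogeneous, with $E_\pi[\max(1,\varphi)]\le6/5$. Then*
$$\nu\{\varphi>4\}\le4\,\nu\{\varphi>1\}^2.$$

**Proof:** The function $\varphi$ is the supremum of countably many linear functions $z_j\cdot v$, with the $z_j$ distinct. So it is enough to bound $\nu(T)$, where $T=\{v:\max_jz_j\cdot v>4\}$ and $j$ ranges over a finite set. Assume $\nu(T)>0$. Up to a null set, $T$ is the disjoint union of the convex sets
$$T_j=\{v:\ z_j\cdot v>4,\ \ z_j\cdot v>z_k\cdot v\text{ for all }k\ne j\}.$$
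From now on we keep only the indices for which $\alpha_j=\nu(T_j)/\nu(T)$ is positive.

We first partition $\pi$ in the same proportions. For a vector $b$ with one entry per index, define
$$H(b)=E_\pi\bigl[\max_j\,(z_j\cdot v+b_j)\bigr]-\sum_j\alpha_jb_j.$$
Because $\pi$ has mean 0, we have $H(b)\ge\max_jb_j-\sum_j\alpha_jb_j\ge0$. Adding a constant to all entries of $b$ leaves $H$ unchanged, and when $\max_jb_j=0$ the lower bound is $\sum_j\alpha_j|b_j|$. Hence $H$ attains its minimum at some $b$. Let
$$A_j=\{v:\ z_j\cdot v+b_j>z_k\cdot v+b_k\text{ for all }k\ne j\}.$$
Ties have measure zero, so $H$ is differentiable, with $\partial H/\partial b_j=\pi(A_j)-\alpha_j$. Thus $\pi(A_j)=\alpha_j$.

Define $\zeta(v)=z_j\cdot v$ for $v\in A_j$. Then $E_\pi[\zeta]=H(b)\ge0$. The function $\max(1,\varphi)-\zeta$ is non-negative, has mean at most $6/5$, and is at least 3 wherever $\zeta\le-2$. By Markov's inequality, $\pi\{\zeta\le-2\}\le2/5$. Put
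$$A_j'=A_j\cap\{z_j\cdot v>-2\},\qquad\rho_j=\int_{A'_j}\min(\pi,\nu).$$
Then $\rho_j\le\alpha_j$, $\rho_j\le\nu(A_j')$, and $\sum_j\rho_j\ge1-2/5-1/10=1/2$.

Now consider the sets of midpoints $V_j=(T_j+A_j')/2$. A point $v\in V_j$ has $\varphi(v)\ge z_j\cdot v>1$. It also satisfies $z_j\cdot v+b_j/2>z_k\cdot v+b_k/2$ for all $k\ne j$, so the sets $V_j$ are disjoint. By (F1),
$$\nu\{\varphi>1\}\ge\sum_j\nu(V_j)\ge\sum_j\sqrt{\nu(T)\,\alpha_j\rho_j}\ge\sqrt{\nu(T)}\sum_j\rho_j\ge\tfrac12\sqrt{\nu(T)}.\qquad∎$$

**Theorem A2** *Let $\mu$ be a log-concave probability density on $\mathbb R^n$, and let $p(\Theta)=P(y\mid x,\Theta)$ for some example $(x,y)$. Let $q=E_\mu[p]$ and $\pi=\mu p/q$. Write $\bar\Theta_\mu$ and $\bar\Theta_\pi$ for the two means, and let $B=E_\pi[-(\Theta-\bar\Theta_\pi)\cdot\nabla\log p]$. Then*
$$p(\bar\Theta_\mu)\ge p(\bar\Theta_\pi)-5000B.$$

**Proof:** We use the coordinates $v=\Theta-\bar\Theta_\pi$. Let $p_0=p(\bar\Theta_\pi)$ and $g(v)=\log(p_0/p)$. The function $g$ is convex, smooth, Lipschitz and bounded below, with $g(0)=0$ and $B=E_\pi[v\cdot\nabla g]$.

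Put $\beta=B/p_0$. We can assume $\beta\le1/5000$, since otherwise the right side of the claim is negative. Jensen's inequality and the bound $g(v)\le v\cdot\nabla g(v)$ give
$$0\le E_\pi[g]\le B\le\beta. \tag{A.1}$$
Let $\nu=\pi e^g=(p_0/q)\mu$. This function is log-concave, and its total mass is $W=p_0/q$. The first three steps show that $W$ is close to 1.

*Step 1: $g$ is small under $\pi$.* Let $\omega(s)=e^{-s}-1+s\ge0$, and write $P_v$ for the distribution over $\mathbf{GEN}(x)$ at $v$. In a log-linear model,
$$g(v)-v\cdot\nabla g(0)=\sum_zP_0(z)\log\frac{P_0(z)}{P_v(z)}=\sum_zP_0(z)\,\omega\Bigl(\log\frac{P_0(z)}{P_v(z)}\Bigr)\ge p_0\,\omega(g(v)).$$
Taking expectations and using (A.1), we obtain
$$E_\pi[\omega(g)]\le\beta. \tag{A.2}$$

Let $K=\{g\le1/2\}$. We have $\omega(s)>0.1065$ for $s\ge1/2$, and $\omega(s)\ge s^2/2$ for $s\le0$. Therefore
$$\pi(K^c)\le9.4\beta,\qquad E_\pi[(-g)_+]\le\sqrt{2\beta}\le0.02,\qquad E_\pi[g_+]\le0.021. \tag{A.3}$$
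The set $K$ is closed and convex, with 0 in its interior. Let $\varphi(v)=\inf\{s>0:v\in sK\}$ be its gauge. Convexity of $g$ gives $\varphi\le\max(1,2g)$, so $E_\pi[\max(1,\varphi)]\le6/5$.

*Step 2: $\nu$ has little mass just outside $K$.* For $s>0$ define
$$Z(s)=\int e^{-s\,g(v/s)}\,\nu(v)\,dv.$$
The function $s\,g(v/s)$ is jointly convex in $(s,v)$, so $Z$ is log-concave by (F1). We have $Z(1)=1$ and $Z'(1)=E_\pi[v\cdot\nabla g-g]\le\beta$. (Differentiation under the integral is valid because $g$ is Lipschitz and bounded below, and $\nu$ has exponential tails.) Hence $Z(4)\le e^{3\beta}\le1+3.1\beta$.

Since $4g(v/4)\le g(v)$, the integrand of $Z(4)$ is everywhere at least $\pi$. Its integral over any set therefore exceeds the $\pi$-measure of that set by at most $3.1\beta$. On $\{\varphi\le4\}$ we have $4g(v/4)\le2$. It follows that
$$\nu\{1<\varphi\le4\}\le e^2\,(9.4\beta+3.1\beta)\le93\beta. \tag{A.4}$$

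*Step 3: $\nu$ has little mass anywhere outside $K$.* For $r\ge1$, let $\nu_r$ be the restriction of $\nu$ to the convex set $\{\varphi\le r\}$, and let $d(r)=\nu\{1<\varphi\le r\}$. By (A.3),
$$\int(\pi-\nu_r)_+\le\pi(K^c)+E_\pi[(-g)_+]\le1/10.$$
Applying theorem A1 to $\nu_r$, and adding (A.4), gives
$$d(r)\le93\beta+4\,d(r)^2.$$
This inequality excludes the value $d(r)=1/40$. The function $d$ is continuous, because boundaries of convex sets are null, and $d(1)=0$. So $d(r)<1/40$ for all $r$, and hence $d(r)\le93\beta/0.9$. Letting $r\to\infty$ gives $\nu(K^c)\le104\beta$.

For $s\le0$ we have $e^s-1-s\le\omega(s)$, and for $s\ge0$ a comparison of power series gives $e^s-1-s\le e^s\omega(s)$. So $e^g\le1+g+2\omega(g)$ on $K$, and the right side is positive outside $K$. By (A.1) and (A.2), $\nu(K)\le1+3\beta$. Altogether,
$$W\le1+107\beta,\qquad q=p_0/W\ge p_0-107B. \tag{A.5}$$

*Step 4: passing to the mean.* By (A.5), we are done if $p(\bar\Theta_\mu)\ge q$, so assume $p(\bar\Theta_\mu)<q$. Define $\chi\ge0$ by $\chi^2=E_\mu[(p/q-1)^2]$. Since $e^{-g}=1-g+\omega(g)$,
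$$\chi^2=W\,E_\pi[e^{-g}]-1\le(1+107\beta)(1+\beta)-1\le109\beta\le1/24.$$

Let $\bar v=\bar\Theta_\mu-\bar\Theta_\pi$ and $\ell(v)=\nabla g(\bar v)\cdot(v-\bar v)$. Under $\mu$, the variable $\ell$ has mean 0; let $\sigma$ be its standard deviation. Convexity gives $g\ge g(\bar v)+\ell$. Taking expectations under $\pi$, and applying the Cauchy–Schwarz inequality,
$$g(\bar v)\le\beta-E_\mu[\ell\,(p/q-1)]\le\beta+\sigma\chi. \tag{A.6}$$

It remains to bound $\sigma$, and we can assume $\sigma>0$. The inequality $g\ge g(\bar v)+\ell$ and the assumption $p(\bar\Theta_\mu)<q$ give $p/q\le e^{-\ell}$. By (F1) and (F2), $\mu\{\ell\ge\sigma/5\}\ge1/e-1/5\ge1/6$. Therefore
$$1-e^{-\sigma/5}\le\sqrt6\,\chi\le1/2.$$
Since $-\log(1-z)\le2z$ on $[0,1/2]$, this implies $\sigma\le25\chi$. By (A.6), $g(\bar v)\le\beta+25\cdot109\beta\le5000\beta$. Finally,
$$p(\bar\Theta_\mu)=p_0\,e^{-g(\bar v)}\ge p_0\,(1-5000\beta)=p_0-5000B.\qquad∎$$
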